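# Smooth Adversarial Comp-Sum Losses: Tight Guarantees and the Optimality of Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth adversarial comp-sum losses were proposed by Mao, Mohri and Zhong (2023) for training robust classifiers. Each adds to a comp-sum loss with parameter $\tau$ a penalty on the variation of the scores near the input. How robust is a hypothesis that minimizes such a loss? We determine the worst case up to constant factors, for every $\tau\ge0$ and every number of classes $n$. Suppose that adversarial error $t$ is achievable. For $\tau<1$, the worst-case adversarial error of a minimizer is of order $t^{\kappa/(\kappa+1-\tau)}$, where $\kappa=1+1/\sqrt{n-1}$. For $\tau>1$, it is of order $t\log(1/t)$. For cross-entropy, $\tau=1$, it is of order $t\log\log(1/t)$ with two classes and $t\log(1/t)/\log\log(1/t)$ with three or more. Thus no loss in the family is consistent, even up to a constant factor, and cross-entropy has a strictly better rate than every other member. The bounds contain no minimizability gaps. They hold for all measurable functions and for neural networks of unrestricted width, and the lower bounds apply to every minimizing sequence. We also give a convex modification of the penalty that admits a constant-factor guarantee for all $\tau\le1$.

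## 1. Introduction

Robust classifiers are trained with surrogate losses, since the adversarial zero-one loss is hard to optimize. A common design adds a standard classification loss to a term that discourages the scores from changing under small perturbations (Zhang et al., 2019; Awasthi et al., 2023). The *smooth adversarial comp-sum losses* of Mao, Mohri and Zhong (2023) have this form. Their first term ranges over a family that contains the sum-exponential loss ($\tau=0$), cross-entropy ($\tau=1$) and the mean absolute error ($\tau=2$). The resulting algorithm, ADV-COMP-SUM, improved on TRADES in the experiments of that paper. If the algorithm succeeds in minimizing its objective, how robust is its output?

The existing guarantee does not settle this question. It compares the smooth loss of a hypothesis with the optimal value of a different loss, the adversarial $\rho$-margin loss, and it involves minimizability gaps. Neither quantity need vanish when the smooth loss is minimized. Later results on adversarial consistency (Frank and Niles-Weed, 2023; Frank, 2025) concern binary losses that are the supremum of a margin loss over the perturbation ball. Smooth adversarial losses are not of that form.

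We give matching upper and lower bounds on the adversarial error of approximate minimizers, in terms of the best achievable adversarial error. There are four rates, and cross-entropy is the unique best choice for every number of classes. For $\tau<1$, the error can be polynomially larger than the optimum. With ten classes and $\tau=0.4$, the setting reported by Mao et al. for CIFAR-10, it can be of order $t^{20/29}$ on a distribution where a constant classifier has adversarial error at most $t$.

For $\tau\le1$, the cause is an effect that we call *masking*. The penalty charges only the largest change in the scores over a ball, whether or not that change is harmful. A large harmless change therefore makes smaller harmful changes free. The rates measure how much probability mass can be masked at an optimum. Removing the effect gives a convex loss with a linear guarantee.

Section 2 gives the definitions. Section 3 states the bounds and their tightness, and Section 4 compares the different values of $\tau$. Section 5 presents the modified loss, and Section 6 discusses the scope of the results. Related work is reviewed in Appendix A, and the proofs are in Appendices B to E.

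## 2. Preliminaries

The input space is $\mathbb R^d$, the label set is $[n]$ with $n\ge2$, and $\mathcal D$ is a distribution over $\mathbb R^d\times[n]$. Let $\mathcal H_{\rm all}$ be the set of Borel functions $h\colon\mathbb R^d\times[n]\to\mathbb R$. The prediction $\mathsf h(x)$ is a label with the highest score, with ties broken by a fixed order.

Fix $\gamma>0$ and $p\in[1,\infty]$, and let $B(x)$ be the closed $\ell_p$ ball of radius $\gamma$ around $x$. The standard and adversarial zero-one losses are
$$\ell_{0-1}(h,x,y)=1_{\mathsf h(x)\ne y},\qquad \ell_\gamma(h,x,y)=\sup_{x'\in B(x)}1_{\mathsf h(x')\ne y}.$$
For a loss $\ell_\bullet$, we write $\mathcal R_\bullet(h)$ for its expectation, or risk, and $\mathcal R^*_\bullet(\mathcal H)$ for the infimum of the risk over $\mathcal H$. Suprema of Borel functions over balls are universally measurable, so these expectations are well defined.

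**Smooth adversarial comp-sum losses.** For $\tau\ge0$, let $\Phi^\tau(u)=\int_0^u(1+r)^{-\tau}dr$. This function is increasing and $1$-Lipschitz. Put $\Delta_h(x,y,j)=h(x,y)-h(x,j)$, and let $\overline\Delta_h(x,y)\in\mathbb R^{n-1}$ be the vector of these differences for $j\ne y$. The comp-sum loss and the smooth term are
$$\ell_\tau(h,x,y)=\Phi^\tau\Big(\sum_{j\ne y}e^{-\Delta_h(x,y,j)}\Big),\qquad S_h(x,y)=\sup_{x'\in B(x)}\big\|\overline\Delta_h(x',y)-\overline\Delta_h(x,y)\big\|_2 .$$
The loss of Mao et al. (2023) is
$$\ell_{\rm sm}(h,x,y)=\ell_\tau(h/\rho,x,y)+\nu\,S_h(x,y).$$
Their analysis assumes $\nu\rho\ge\sqrt{n-1}$, and their experiments use $\nu=\rho=1$. We allow any fixed $\nu,\rho>0$.

**Hypothesis sets.** We call $\mathcal H\subseteq\mathcal H_{\rm all}$ *universal* if every bounded continuous score function is the limit, uniformly on compact sets, of a uniformly bounded sequence in $\mathcal H$. The set $\mathcal H_{\rm all}$ is universal. So is the set of ReLU networks with two hidden layers of unrestricted width, since one layer suffices for approximation and the second can clip the output.

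## 3. Guarantees for Smooth Adversarial Comp-Sum Losses

Let $\kappa=1+1/\sqrt{n-1}$. For small $t>0$, define
$$
\Gamma_{\tau,n}(t)=
\begin{cases}
t^{\kappa/(\kappa+1-\tau)} & 0\le\tau<1,\\[3pt]
t\log\log(1/t) & \tau=1,\ n=2,\\[3pt]
t\,\dfrac{\log(1/t)}{\log\log(1/t)} & \tau=1,\ n\ge3,\\[8pt]
t\log(1/t) & \tau>1.
\end{cases}
$$
Throughout the paper, $C$, $c$ and $t_0$ denote positive constants that depend only on $n$, $\tau$ and $\nu\rho$. Their values may change between occurrences.

### 3.1. Upper Bounds

**Theorem 3.1 (Adversarial error of approximate minimizers).** *Let $\mathcal H$ be universal. For every distribution, every $h\in\mathcal H$ and every $t\in(0,t_0]$,*
$$\mathcal R^*_\gamma(\mathcal H)+\mathcal R_{\rm sm}(h)-\mathcal R^*_{\rm sm}(\mathcal H)\le t\quad\Longrightarrow\quad\mathcal R_\gamma(h)\le C\,\Gamma_{\tau,n}(t).$$

The bound uses the estimation error of the loss that the algorithm minimizes. Its constant does not depend on $d$, $p$ or $\gamma$.

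A weaker bound follows from the known fact that $\ell_{\rm sm}$ dominates a multiple of $\ell_\gamma$. Comparing $h$ with a rescaled optimal classifier then gives the rate $t^{1/(2-\tau)}$ for $\tau<1$, and $t\log(1/t)$ for $\tau\ge1$. Theorem 3.1 improves on this for every convex member of the family, that is, for all $\tau\le1$.

The proof, in Appendix C, compares $h$ with a modification of itself. Within each decision region of a nearly optimal robust classifier, we apply a non-expansive map to the score differences of $h$. The maps are chosen so that a large adversarial error would allow a large improvement in the surrogate risk.

### 3.2. Tightness

**Theorem 3.2 (Tightness).** *Let $d\ge2$ and let $\mathcal H$ be universal. For every $t\in(0,t_0]$, there are a finitely supported distribution with $\mathcal R^*_\gamma(\mathcal H)\le t$ and a number $\delta>0$ such that, for every $h\in\mathcal H$,*
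$$\mathcal R_{\rm sm}(h)-\mathcal R^*_{\rm sm}(\mathcal H)\le\delta\quad\Longrightarrow\quad\mathcal R_\gamma(h)\ge c\,\Gamma_{\tau,n}(t).$$
*For $\tau\le1$, a single label has probability at least $1-t$ under this distribution. For $\tau>1$, the lower bound also holds for $\mathcal R_{0-1}(h)$.*

The proof is in Appendix D. The statement covers every sufficiently accurate minimizer, so the failure cannot be avoided by choosing among minimizers or by changing how ties are broken. Since $\Gamma_{\tau,n}(t)/t\to\infty$ as $t\to0$, we obtain the following.

**Corollary 3.3 (No constant-factor consistency).** *Let $d\ge2$ and let $\mathcal H$ be universal. For all $n$, $\tau$, $\nu$, $\rho$ and every $K>0$, there is a distribution on which every minimizing sequence $(h_k)$ of $\mathcal R_{\rm sm}$ in $\mathcal H$ satisfies $\liminf_k\mathcal R_\gamma(h_k)>K\,\mathcal R^*_\gamma(\mathcal H)$.*

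## 4. Comparison of the Losses

For every $n$ and every $\tau\ne1$, we have $\Gamma_{1,n}(t)=o(\Gamma_{\tau,n}(t))$. Theorems 3.1 and 3.2 therefore single out cross-entropy. We describe informally where each rate comes from.

**The case $\tau>1$.** The comp-sum loss is bounded, while the smooth term grows linearly with the scores. Well-classified points have margins of order $\log(1/t)$. Placing a decision boundary through a region of mass $t$ can then cost about $t\log(1/t)$, and it is cheaper to misclassify a cluster of comparable mass.

**The case $\tau<1$.** At margin $a$, wrongly labeled points of mass $t$ have a total gradient of order $te^{(1-\tau)a}$. At margin $b$, the bulk of the data has a gradient of order $e^{-b}$. The two can be balanced through the smooth term of an intermediate point whose mass has the same order. The score differences in the ball around that point then run from $(a,\dots,a)$ to $(b,\dots,b)$. This harmless change has length $\sqrt{n-1}\,(b-a)$, so it masks a loss of the whole margin $a$ once $b\ge\kappa a$. Solving $te^{(1-\tau)a}=e^{-\kappa a}$ gives the exponent.

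**The case $\tau=1$.** The gradients are bounded, so each intermediate point has mass of order $t$. Many such points can be arranged in a chain, of total length about $\log(1/t)$ in score space. With two classes, masking requires the margin to double at each step, which allows about $\log\log(1/t)$ steps. With three classes, the chain can run parallel to a decision boundary, with steps of length only about $\log\log(1/t)$.

In the last two cases, the masked points are classified correctly when they are not perturbed. The next result shows that, for $\tau\le1$, the superlinear rates never affect the standard error.

**Theorem 4.1 (Standard error).** *Let $\tau\in[0,1]$ and let $\mathcal H$ be universal. For every distribution and every $h\in\mathcal H$,*
$$\mathcal R_{0-1}(h)\le C\big[\mathcal R^*_\gamma(\mathcal H)+\mathcal R_{\rm sm}(h)-\mathcal R^*_{\rm sm}(\mathcal H)\big].$$

The proof is in Appendix E. By Theorem 3.2, no such bound holds for $\tau>1$.

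## 5. Decoupled Smooth Adversarial Comp-Sum Losses

### 5.1. Definition

An increase of a score difference can mask a decrease, and a change against one class can mask a change against another. To prevent both, we charge only decreases and take a separate supremum for each competing class:
$$\ell_{\rm dec}(h,x,y)=\ell_\tau(h/\rho,x,y)+\nu\sum_{j\ne y}\ \sup_{x'\in B(x)}\big[\Delta_h(x,y,j)-\Delta_h(x',y,j)\big].$$
This loss is convex in $h$ for $\tau\le1$. For $n=2$, its penalty is the one-sided penalty of the binary smooth adversarial loss of Awasthi et al. (2023). The sum can be estimated without bias by drawing one class $j$ at random, which requires one inner maximization per example.

### 5.2. Guarantees

**Theorem 5.1 (Linear bound for the decoupled loss).** *Let $\tau\in[0,1]$. For every distribution and every $h\in\mathcal H_{\rm all}$,*
$$\mathcal R_\gamma(h)\le C\big[\mathcal R^*_\gamma(\mathcal H_{\rm all})+\mathcal R_{\rm dec}(h)-\mathcal R^*_{\rm dec}(\mathcal H_{\rm all})\big].$$

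The proof is in Appendix E. The theorem shows that, for $\tau\le1$, the superlinear rates are due to the form of the smooth term. It gives a constant-factor guarantee and does not assert consistency.

## 6. Discussion

**Scope.** The results concern the unregularized population risk, in the worst case over distributions, with $n$, $\tau$ and $\nu\rho$ fixed as $t\to0$. They do not contradict the experiments of Mao et al. (2023), and we report no experiments of our own.

**Choice of hyperparameters.** Selecting $(\tau,\nu,\rho)$ from a fixed finite grid does not avoid the lower bounds. Translate the distributions of Theorem 3.2 for the different grid points far apart, and take their uniform mixture. A minimizing sequence for the mixture is minimizing for each component. All the lower bounds then hold for this one distribution, divided by the size of the grid.

**Future work.** We have not determined the leading constants, or the rate when $\nu\rho$ may depend on $t$. The same question can be asked for TRADES and for networks of bounded size.

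## 7. Conclusion

We determined the worst-case adversarial error of minimizers of smooth adversarial comp-sum losses. Every member of the family loses an unbounded factor, and cross-entropy loses the least. For the convex members, a one-sided penalty with a separate supremum for each class reduces this factor to a constant.

## A. Related work

**Consistency guarantees.** $\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022). Adversarial calibration was studied by Bao et al. (2020) and Awasthi et al. (2021). For binary supremum-based margin losses, Meunier et al. (2022) showed that convexity rules out consistency, Frank and Niles-Weed (2023) characterized the consistent losses, and Frank (2025) proved surrogate risk bounds. García Trillos and García Trillos (2025) gave dual formulations of multi-class adversarial training with cross-entropy and power losses. These analyses do not cover a penalty that couples the scores at $x$ and $x'$.

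**Smooth adversarial losses.** The closest works are Awasthi et al. (2023), who introduced smooth adversarial losses, and Mao et al. (2023), who introduced the comp-sum version studied here. Their guarantees follow from the fact that the smooth loss dominates an adversarial $\rho$-margin loss. Inequality (2) below is a form of that observation. We know of no earlier tight bound on the adversarial error of the minimizers.

**Techniques.** For halfspaces without an adversary, the error of a surrogate minimizer has been bounded in terms of the optimal error by Ben-David et al. (2012), Frei et al. (2021) and Ji et al. (2022). Comparison with a rescaled optimal classifier, which we use in (3), is standard in that literature. Bungert et al. (2023) related binary adversarial training to a nonlocal total variation; see also Bungert and Schmitt (2026). The map in Appendix E is inspired by level-set arguments for total variation (Chambolle, 2005). The lower bounds for $\tau\le1$ use the usual optimality conditions for convex functions.

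## B. Notation and reduction to measurable functions

Replacing $h$ by $h/\rho$ and $\nu$ by $\nu\rho$, we assume $\rho=1$. Put
$$N=n-1,\qquad\sigma=1-\tau,\qquad L=\log(1/t).$$
In Appendices C and D, $t$ is assumed small enough in terms of $n$, $\tau$ and $\nu$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, $\mathbf e_j$ is a coordinate vector, and inequalities between vectors are coordinatewise. For $v\in\mathbb R^N$, let
$$m(v)=\min_jv_j,\qquad U(v)=\sum_je^{-v_j},$$
so that $e^{-m(v)}\le U(v)\le Ne^{-m(v)}$. The margin of $h$ is $m_h(x,y)=m(\overline\Delta_h(x,y))$.

If $\ell_\gamma(h,x,y)=1$, then $\Delta_h(x',y,j)\le0$ for some $x'\in B(x)$ and some $j\ne y$. Hence
$$\ell_\gamma(h,x,y)=1\quad\Longrightarrow\quad m_h(x,y)\le S_h(x,y).\tag{1}$$
In that case $m_h\le1$ or $S_h\ge1$, which gives
$$\ell_{\rm sm}\ge c_0\,\ell_\gamma,\qquad c_0=\min\{\Phi^\tau(1/e),\,\nu\}.\tag{2}$$

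**Lemma B.1.** *If $\mathcal H$ is universal, then $\mathcal R^*_{\rm sm}(\mathcal H)=\mathcal R^*_{\rm sm}(\mathcal H_{\rm all})$ for every distribution.*

*Proof.* Let $h\in\mathcal H_{\rm all}$ have finite risk, and write $h(x)$ for its score vector. The loss depends only on score differences, so we may assume $\max_yh(x,y)=0$. The vector $h(x')-h(x)$ then has a nonnegative and a nonpositive coordinate, so $\|h(x')-h(x)\|_\infty\le2S_h(x,y)$ for $x'\in B(x)$.

Let $h_k=\max\{h,-k\}$. Then $S_{h_k}\le CS_h$ and $\ell_\tau(h_k,x,y)\le\ell_\tau(h,x,y)+n$. If $S_h(x,y)<\infty$, then $h_k=h$ on $B(x)$ for large $k$. By dominated convergence, we may assume that $h$ is bounded.

Fix $\eta>0$. By Lusin's theorem, there is a compact set $E\subset\mathbb R^d\times[n]$ with $\mathcal D(E)\ge1-\eta$ on which $(x,y)\mapsto(h(x),S_h(x,y))$ is continuous. Every $z\in\mathbb R^d$ has an open neighborhood $O_z$ such that, for all $(x,y)\in E$,

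- if $x\in O_z$, then $\|h(z)-h(x)\|_\infty\le\eta$;
- if $B(x)$ meets $O_z$, then $\|\overline\Delta_h(z,y)-\overline\Delta_h(x,y)\|\le S_h(x,y)+\eta$.

Otherwise, violations for shrinking neighborhoods would have a limit point $(x,y)\in E$, with $x=z$ in the first case and $z\in B(x)$ in the second. This contradicts continuity on $E$.

Take a locally finite partition of unity $(\chi_k)$, with $\chi_k$ supported in some $O_{z_k}$, and set $\tilde h=\sum_k\chi_k\,h(z_k)$. This function is continuous and obeys the same bound as $h$. By convexity of the norms, its loss exceeds that of $h$ by $O(\eta)$ on $E$. Off $E$, its loss is bounded independently of $\eta$. Hence $\mathcal R_{\rm sm}(\tilde h)\le\mathcal R_{\rm sm}(h)+O(\eta)$. Universality and bounded convergence give $\mathcal R^*_{\rm sm}(\mathcal H)\le\mathcal R_{\rm sm}(\tilde h)$. Let $\eta\to0$. ∎

Since $\mathcal R^*_\gamma(\mathcal H_{\rm all})\le\mathcal R^*_\gamma(\mathcal H)$, it suffices to prove Theorems 3.1 and 4.1 for $\mathcal H_{\rm all}$. The same holds for Theorem 3.2. In its proof, error at most $t$ is achieved by a bounded continuous function with a positive margin on finitely many balls, and hence also by a member of $\mathcal H$.

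## C. Proof of the upper bounds (Theorem 3.1)

Suppose that $\mathcal R^*_\gamma(\mathcal H_{\rm all})\le t$ and $\mathcal R_{\rm sm}(h)\le\mathcal R^*_{\rm sm}(\mathcal H_{\rm all})+t$. The loss of $h$ is almost surely finite, and we disregard pairs where it is not.

Fix a Borel classifier $g\colon\mathbb R^d\to[n]$ with adversarial error at most $2t$. Call $(x,y)$ *good* if $g\equiv y$ on $B(x)$, and *bad* otherwise. Bad pairs have probability at most $2t$.

For a continuous map $\Psi\colon\mathbb R^N\to\mathbb R^N$, define $h^\Psi$ by
$$h^\Psi(x,g(x))=h(x,g(x)),\qquad\overline\Delta_{h^\Psi}(x,g(x))=\Psi\big(\overline\Delta_h(x,g(x))\big).$$
For a good pair, $\overline\Delta_{h^\Psi}(\cdot,y)=\Psi(\overline\Delta_h(\cdot,y))$ on all of $B(x)$. A non-expansive $\Psi$ therefore does not increase the smooth term of a good pair.

**Lemma C.1.** *Let $E$ be an event, and let $\alpha,M\ge0$ and $\theta>0$. Suppose that replacing $h$ by $h^\Psi$ increases the loss by at most $\alpha-\theta1_E$ on good pairs and by at most $M$ on bad pairs. Then*
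$$\mathcal D(E)\le2t+\frac{t+\alpha+2Mt}{\theta}.$$

*Proof.* We have $-t\le\mathcal R_{\rm sm}(h^\Psi)-\mathcal R_{\rm sm}(h)\le\alpha-\theta\,\mathcal D(E\cap\{\text{good}\})+2Mt$. ∎

### C.1. The case $\tau>1$

Let $\tau\ge1$, so that $\Phi^\tau(u)\le\log(1+u)$. For the constant map $\Psi\equiv L\mathbf 1$, the loss of $h^\Psi$ is at most $Nt$ on good pairs and at most $CL$ on bad pairs. Hence
$$\mathcal R_{\rm sm}(h)\le CtL.\tag{3}$$
Together with (2), this proves the bound for $\tau>1$.

### C.2. The case $\tau=1$, $n\ge3$

For $\tau=1$, changing every score by at most $\lambda$ changes $\ell_{\rm sm}$ by at most $C\lambda$. Take $\Psi(v)=v+\mathbf 1$, and let $a>0$. The loss of a bad pair increases by at most $C$. For a good pair, the smooth term is unchanged. With $U=U(\overline\Delta_h(x,y))$, its first term decreases by
$$\log\frac{1+U}{1+U/e}\ge\Big(1-\frac1e\Big)\frac U{1+U},$$
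which is at least $e^{-a}/4$ when $m_h\le a$. Lemma C.1 gives $\mathcal D(m_h\le a)\le Ce^at$. By (1), (3) and Markov's inequality,
$$\mathcal R_\gamma(h)\le\mathcal D(m_h\le a)+\mathcal D(S_h\ge a)\le Ct\,(e^a+L/a).$$
Choose $a=\frac12\log L$.

### C.3. The case $\tau=1$, $n=2$

Clip $h(x,1)-h(x,2)$ to $[-L,L]$. This preserves all predictions, does not increase the smooth term, and increases the first term by at most $e^{-L}=t$. We may therefore assume that all score differences lie in $[-L,L]$, provided that we apply Lemma C.1 with $2t$ in place of $t$. Define
$$\Psi(r)=\min\{r,L\}+\log\frac{1+L}{1+\min\{r_+,L\}}.$$
This function is non-decreasing and $1$-Lipschitz, and $\Psi'(r)\le1-\frac1{1+r}$ for almost every $r>0$. For $r\le L$, we have $0\le\Psi(r)-r\le\log(1+L)$. The loss of a bad pair thus increases by at most $C\log L$, and neither term of a good pair increases.

Consider a good pair with $\ell_\gamma=1$, margin $m$ and smooth term $S$. If $m\le1$, then $\Psi(m)\ge m+1$. By convexity, the first term decreases by at least $\log(1+e^{-1})-\log(1+e^{-2})$. If $m>1$, then $S\ge m$ by (1), so
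$$\Psi(m+S)-\Psi(m)\le S-\log\frac{1+2m}{1+m},\qquad\Psi(m)-\Psi(m-S)\le S-\log(1+m).$$
The smooth term therefore decreases by at least $\log(3/2)$. Lemma C.1 with $E=\{\ell_\gamma=1\}$ gives $\mathcal R_\gamma(h)\le Ct\log L$.

### C.4. The case $\tau<1$

Let $a=L/(\kappa+\sigma)$, so that $e^{-\kappa a}=te^{\sigma a}=\Gamma_{\tau,n}(t)$. Define
$$\mu(v)=\min\{m(v)_+,\ a-2\},\qquad\Psi_j(v)=a+\min\Big\{(v_j-a)_+,\ \frac{\mu(v)}{\sqrt N}\Big\}.$$
This map clips each coordinate to a subinterval of $[a,\kappa a]$ whose length depends on the margin.

**Lemma C.2.** *The map $\Psi$ has the following properties.*

1. *It is non-expansive.*
2. *If $1\le m(v)\le S$ and $\|v'-v\|\le S$, then $\|\Psi(v')-\Psi(v)\|\le S-\frac1{32N^3}$.*
3. *For all $v$, $U(\Psi(v))\le U(v)+Ce^{-\kappa a}$.*

*Proof.* Put $X=\|\Psi(v')-\Psi(v)\|$, $r=|\mu(v')-\mu(v)|$ and
$$P_j=|\max\{v'_j,a\}-\max\{v_j,a\}|,\qquad Q_j=|\min\{v'_j,a\}-\min\{v_j,a\}|.$$
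Then $|v'_j-v_j|=P_j+Q_j$. Since $\mu(v)$ is a $1$-Lipschitz function of $\min_j\min\{v_j,a\}$, we also have $r\le\max_jQ_j$.

Each coordinate satisfies $|\Psi_j(v')-\Psi_j(v)|\le\max\{P_j,r/\sqrt N\}$. If $v_j\le a$ or $v'_j\le a$, this improves to $P_j$, because one of the two values equals $a$. Such a coordinate exists whenever $r>0$. Therefore, for every index $i$,
$$X^2\le\sum_jP_j^2+\Big(1-\frac1N\Big)r^2\le\|v'-v\|^2-\frac{r^2}N-2P_iQ_i.\tag{4}$$
This proves the first claim.

For the second claim, suppose first that $m(v)\ge a-1$. The range of $\Psi$ has diameter at most $a-2$, so $X\le S-1$.

Suppose now that $m(v)<a-1$, and choose $i$ with $v_i=m(v)$. If $P_i>0$, then $Q_i\ge1$. Hence (4) gives
$$X^2\le S^2-r^2/N-2P_i.$$
If $\max\{r,P_i\}\ge S/(4N)$, this is at most $S^2-S/(16N^3)$, since $S\ge1$. Otherwise, we use that $\mu(v)$ and $\mu(v')$ are both at most $S+r$:
$$X^2\le P_i^2+\frac{N-1}N(S+r)^2\le S^2\Big(1-\frac1{2N}+\frac1{8N^2}\Big)\le S^2-\frac S{16N^3}.$$
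In both cases $X\le S-1/(32N^3)$.

For the third claim, if $m(v)\le a-\log N$, then $U(\Psi(v))\le Ne^{-a}\le U(v)$. Otherwise $\mu(v)\ge a-2-\log N$, so $\Psi_j(v)\ge\min\{v_j,\kappa a-C\}$ for every $j$. ∎

On a good pair, Lemma C.2 shows that the smooth term does not increase and that the first term increases by at most $Ce^{-\kappa a}$. Suppose in addition that $\ell_\gamma=1$. If $m_h\le1$, the first term falls from at least $\Phi^\tau(1/e)$ to at most $Ne^{-a}$. If $m_h>1$, then (1) and Lemma C.2 show that the smooth term falls by at least $1/(32N^3)$.

On a bad pair, the new smooth term is at most $Ca\le Ce^{\sigma a}$, because all score differences of $h^\Psi$ lie in $[-\kappa a,\kappa a]$. If $y=g(x)$, the new first term is at most $N$. If $y\ne g(x)$, let $v=\overline\Delta_h(x,g(x))$, with coordinates indexed by the labels other than $g(x)$. Then
$$\ell_\tau(h,x,y)=\Phi^\tau\big(e^{v_y}(1+U(v))-1\big).\tag{5}$$
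When $v_y\le a$, we have $\Psi_y(v)=a$, and the new first term is at most $Ce^{\sigma a}$. When $v_y>a$, we have $\Psi_y(v)\le\min\{v_y,\kappa a\}$, so Lemma C.2 gives
$$e^{\Psi_y(v)}\big(1+U(\Psi(v))\big)\le e^{v_y}\big(1+U(v)\big)+C.$$
The first term then increases by at most $C$.

Lemma C.1 now applies with $E=\{\ell_\gamma=1\}$, $\alpha=Ce^{-\kappa a}$, $M=Ce^{\sigma a}$ and $\theta=c$. It gives $\mathcal R_\gamma(h)\le C\,\Gamma_{\tau,n}(t)$ and completes the proof of Theorem 3.1. ∎

## D. Proof of tightness (Theorem 3.2)

We work with finite measures and normalize them at the end. In $\mathbb R^d$, let $u=\mathbf e_1$ and $u'=\mathbf e_2$ if $p<\infty$. If $p=\infty$, let $u=\mathbf e_1+\mathbf e_2$ and $u'=\mathbf e_1-\mathbf e_2$. Both vectors have $\ell_p$ norm one, and
$$\|2u'+ku\|_p>2\quad\text{for every integer }k\ne0.\tag{6}$$
*Site $i$* is the point $x_i=i\gamma u$. Its ball contains $x_{i-1}$ and $x_{i+1}$.

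### D.1. The case $\tau>1$

Place mass $1$ at $(x_0,1)$, mass $t$ at $(x_2,1)$, and mass $w=(\tau-1)\nu tL/8$ at $(x_4,2)$. For small $t$, we have $w\ge t$, and the total mass lies in $[1,2]$. Thresholding the first coordinate at $2\gamma$ gives adversarial error at most $t$.

Constant hypotheses that increasingly favor label $1$ have risk tending to $w/(\tau-1)=\nu tL/8$.

Suppose that $\mathsf h(x_4)=2$, and put $f_i=\Delta_h(x_i,1,2)$, so that $f_4\le0$. The risk of $h$ is at least
$$\Phi^\tau(e^{-f_0})+\nu|f_0-f_1|+\frac{\nu t}2|f_1-f_3|+\nu w|f_3-f_4|\ \ge\ \Phi^\tau(e^{-f_0})+\frac{\nu t}2(f_0)_+.$$
Distinguishing $f_0\le L/2$ from $f_0>L/2$ shows that this is at least $\min\{\Phi^\tau(\sqrt t),\nu tL/4\}=\nu tL/4$. Every sufficiently accurate minimizer therefore misclassifies $x_4$. After normalization, its standard error is at least $w/2$.

### D.2. Balanced chains

For the rest of this appendix, $\tau\le1$. We represent scores by $v=\overline\Delta_h(x,1)\in\mathbb R^N$, with coordinates $2,\dots,n$. The softmax probabilities are $s_1=1/(1+U(v))$ and $s_j=e^{-v_j}s_1$. Let $s(v)=(s_2,\dots,s_n)$.

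The comp-sum loss of label $y$ is $\varphi_y(v)=(s_y^{-\sigma}-1)/\sigma$, or $-\log s_y$ if $\sigma=0$. The function $-\log s_y$ is strictly convex in $v$, and hence so is $\varphi_y$. The gradients are
$$\nabla\varphi_1=-s_1^{-\sigma}s,\qquad\nabla\varphi_j=s_j^{-\sigma}(\mathbf e_j-s)\quad(j\ge2).\tag{7}$$

A *chain* is a finite measure on the sites $0,\dots,I$, with mass $w_{i,y}$ at $(x_i,y)$. Each site has one of three types:

- a *link* $\mathsf L$ has positive mass on label $1$ and no other mass;
- a *station* $\mathsf S$ has positive mass on label $1$ and may have mass on other labels;
- an *empty site* $\mathsf E$ has no mass.

The sequence of types is $\mathsf S$ followed by one or more blocks $\mathsf L\cdots\mathsf L\,\mathsf E\,\mathsf S$. Every edge $(i,i+1)$ then either has a link as its left endpoint or touches exactly one station, and not both. In the first case, set $\lambda_i=\nu w_{i,1}$. In the second, let $\lambda_i$ be $\nu/2$ times the mass of label $1$ at that station. Put $F_i=\sum_yw_{i,y}\varphi_y$.

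The chain is *balanced* if there are vectors $v^0,\dots,v^I\ge\mathbf 1$ and $G^{-1},\dots,G^I$ in $\mathbb R^N$, with $G^{-1}=G^I=0$, such that:

- **(a)** $\nabla F_i(v^i)=G^i-G^{i-1}$ at every site;
- **(b)** if the edge $(i,i+1)$ touches a station, then $v^{i+1}=v^i$ and $\|G^i\|<\lambda_i$;
- **(c)** if $i$ is a link, then $v^{i+1}\ne v^i$, $\ \|v^{i+1}-v^i\|\ge\|v^i-v^{i-1}\|$, and $G^i=\lambda_i\dfrac{v^{i+1}-v^i}{\|v^{i+1}-v^i\|}$.

Let $K=\log(2n/c_0)$ and $A=K+3$. A link $i$ is *masked* if $\|v^{i+1}-v^i\|\ge v^i_2+A$.

**Lemma D.1.** *Suppose that the masked links of a balanced chain have total mass $V$. One can add finitely many atoms, of arbitrarily small total mass, so that every sufficiently accurate minimizer of the resulting smooth risk has adversarial errors of mass at least $V/3$.*

*Proof.* We first locate the minimizers for the chain alone. For $q=(q^0,\dots,q^I)$, let
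$$J(q)=\sum_iF_i(q^i)+\sum_{i<I}\lambda_i\|q^{i+1}-q^i\|.$$
The risk of any $h$ is at least $J(q)$ with $q^i=\overline\Delta_h(x_i,1)$. Indeed, the smooth term of a link is at least its right step, and the smooth term of label $1$ at a station is at least half the sum of its adjacent steps.

Define $h^*$ by interpolating the vectors $v^i$ linearly in the first coordinate of $x$, and extending it by constants beyond both ends. By (b), $h^*$ is constant on the ball of each station. By (c), its smooth term at a link equals the right step. Its risk is therefore $J(v)$, where $v=(v^0,\dots,v^I)$.

Since $\lambda_i\|q^{i+1}-q^i\|\ge\langle G^i,q^{i+1}-q^i\rangle$, summation by parts gives
$$J(q)\ge\sum_i\big[F_i(q^i)-\langle G^i-G^{i-1},q^i\rangle\big].$$
Equality holds at $q=v$, and (a) shows that $v$ minimizes the right-hand side. So $v$ minimizes $J$. Any other minimizer agrees with $v$ at the non-empty sites, by strict convexity. It also agrees at the empty sites, because each is adjacent to a station and the inequality in (b) is strict. A finite convex function on a Euclidean space with a unique minimizer has all its approximate minimizers near that point. Hence there is $\zeta>0$ such that
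$$J(q)\le J(v)+\zeta\quad\Longrightarrow\quad\|q^i-v^i\|\le1\text{ for all }i.\tag{8}$$

We now add the atoms. Choose a residue class modulo $3$ in which the masked links have mass at least $V/3$. For each masked link $i$ in this class, place mass $\eta$ at $(z_i,2)$, where $z_i=x_i+2\gamma u'$. The balls $B(z_i)$ are pairwise disjoint. The ball $B(z_i)$ meets $B(x_i)$ and does not contain $x_i$. By (6), it meets the ball of no other site.

Since $h^*$ is bounded, the new optimal risk is at most $J(v)+O(\eta)$. Let $h$ be within $\eta c_0/4$ of the optimum. For small $\eta$, (8) applies to $q^i=\overline\Delta_h(x_i,1)$. Every selected link then satisfies $q^i\ge0$ and
$$S_h(x_i,1)\ge\|v^{i+1}-v^i\|-2\ge q^i_2+K.$$

Suppose that $\ell_\gamma(h,x_i,1)=0$ for a selected link. Then $\ell_\gamma(h,z_i,2)=1$, so the loss at $(z_i,2)$ is at least $c_0$ by (2). On $B(z_i)$, replace the score differences by the constant vector obtained from $q^i$ by setting coordinate $2$ to $-K$. This vector is at distance $q^i_2+K$ from $q^i$, so the loss of the link does not increase. The loss at $(z_i,2)$ becomes at most $ne^{-K}=c_0/2$, and no other atom is affected. The risk falls by at least $\eta c_0/2$, a contradiction. Thus $h$ has an adversarial error at every selected link. ∎

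**Choosing the stations.** For a station with vector $v^i$, let $\xi=G^i-G^{i-1}$, and evaluate the softmax probabilities at $v^i$. By (7), the masses
$$w_{i,1}=s_1^\sigma\Big(Zs_1-\sum_{j\ge2}\xi_j\Big),\qquad w_{i,j}=s_j^\sigma\,(Zs_j+\xi_j)\quad(j\ge2)$$
satisfy (a) for every $Z$. In the constructions below, all $\|G^i\|$ are at most a constant, and $s_1\ge1/n$. For a large enough constant $Z_0$, the following choices therefore make the masses nonnegative and give the strict inequality in (b).

- If $\xi\ge0$, take $Z=Z_0$. The station has mass $O(1)$, of which $O(e^{-\sigma m(v^i)})$ has a label other than $1$.
- The last station will have vector $b\mathbf 1$, so that $e^{-b}/n\le s_j\le e^{-b}$ for $j\ge2$. Take $Z=Z_0e^b$. The station has mass $O(e^b)$, of which $O(e^{-\sigma b})$ has a label other than $1$.

At an empty site we set $G^i=G^{i-1}$. It remains to specify the vectors and the links, and to check that $\xi\ge0$ at every station but the last.

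**Normalization.** Suppose that the measure given by Lemma D.1 has mass at most $\beta$ on labels other than $1$, and total mass at most $\beta/t$. Add a distant atom with label $1$ to bring the total to $\beta/t$, and normalize. Hypotheses can be chosen independently on the ball of this atom, so approximate minimizers remain approximate minimizers on the rest. The constant classifier $1$ has error at most $t$, while every sufficiently accurate minimizer satisfies
$$\mathcal R_\gamma(h)\ge\frac{tV}{3\beta}.\tag{9}$$

### D.3. The case $\tau<1$

Use the pattern $\mathsf{S\,L\,E\,S}$. Let $a=L/(\kappa+\sigma)$ and $b=a+(a+A)/\sqrt N=\kappa a+A/\sqrt N$. Set
$$v^0=v^1=a\mathbf 1,\qquad v^2=v^3=b\mathbf 1.$$
Give the link mass $1$, and put $G^1=\nu\mathbf 1/\sqrt N$ and $G^0=G^1-\nabla\varphi_1(v^1)$. By (7), $G^0$ is nonnegative and bounded, so the chain is balanced. The step of the link has length $a+A$, so the link is masked and $V=1$.

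For a suitable $C$, the mass on labels other than $1$ is at most $\beta=Ce^{-\sigma a}$, and the total mass is at most $Ce^{\kappa a}=\beta/t$. By (9), $\mathcal R_\gamma(h)\ge c\,te^{\sigma a}=c\,\Gamma_{\tau,n}(t)$.

### D.4. The case $\tau=1$, $n=2$

Here all vectors are scalars. Use the pattern $\mathsf S\,\mathsf L^k\,\mathsf E\,\mathsf S$ with $k=\lfloor\log_3(L/(2A))\rfloor$. Set $v^i=3^{i-1}A$ for $1\le i\le k+1$, with $v^0=v^1$ and $v^{k+2}=v^{k+1}=b$. Then $b\le L/2$. The steps $2v^i$ increase along the links, and every link is masked.

Starting from $G^0=1$, define
$$w_{i,1}=\frac{G^{i-1}}{\nu+s(v^i)},\qquad G^i=\nu w_{i,1}\qquad(1\le i\le k).$$
These satisfy (a) and (c). Since $\sum_is(v^i)\le\sum_ie^{-3^{i-1}A}\le1$, we have $e^{-1/\nu}\le G^i\le1$. Hence $V\ge ck$.

The mass on label $2$ is at most a constant $\beta$. The total mass is $O(k+t^{-1/2})$, which is less than $\beta/t$. By (9), $\mathcal R_\gamma(h)\ge c\,t\log L$.

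### D.5. The case $\tau=1$, $n\ge3$

Use the pattern $\mathsf S\,\mathsf L^k\,\mathsf E\,\mathsf S\,\mathsf L\,\mathsf E\,\mathsf S$ with $k=\lfloor L/(50\log L)\rfloor$. Let $a=3\log k$, and start from
$$v^0=v^1=a\mathbf 1,\qquad G^0=\mathbf e_3+\frac{\mathbf 1}{3k}.$$

We construct the first $k$ links inductively, maintaining $v^i\ge a\mathbf 1$ and $\mathbf e_3\le G^{i-1}\le G^0$. Each coordinate of $s(v^i)$ is then at most $k^{-3}$. For large $k$, we have $\|s(v^i)\|\le\nu/2$ and $\|G^{i-1}\|\le2$. By the intermediate value theorem, the equation
$$\nu w=\|G^{i-1}-w\,s(v^i)\|$$
has a solution $w_{i,1}\in(0,4/\nu]$. Define
$$G^i=G^{i-1}-w_{i,1}\,s(v^i),\qquad v^{i+1}=v^i+3a\,\frac{G^i}{\|G^i\|}.$$
Over at most $k$ steps, each coordinate of $G^i$ falls by at most $4/(\nu k^2)\le1/(3k)$. Hence $\mathbf e_3\le G^i\le G^0$ and $v^{i+1}\ge v^i$, which completes the induction.

These links satisfy (a) and (c). Since $\|G^i\|\ge1$, each has mass at least $1/\nu$. Coordinate $2$ of $v^i$ grows by at most $a/k$ per step, so it stays at most $2a$. Each step has length $3a\ge2a+A$. All $k$ links are therefore masked, and $V\ge k/\nu$.

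The last link turns the chain toward the diagonal. Let $b=2a(1+3k)\le24k\log k\le L/2$, and set
$$v^{k+2}=v^{k+3}=v^{k+1},\qquad v^{k+4}=v^{k+5}=b\mathbf 1.$$
Since $0\le v^{k+1}\le\frac b2\mathbf 1$, the unit vector in the direction of $b\mathbf 1-v^{k+1}$ has all its coordinates at least $1/(2\sqrt N)$. Give link $k+3$ mass $4\sqrt N/\nu$, and define $G^{k+3}$ by (c) and $G^{k+2}$ by (a). Both vectors are bounded, and
$$G^{k+2}\ge G^{k+3}\ge2\cdot\mathbf 1\ge G^k=G^{k+1}.$$
Thus $\xi\ge0$ at the middle station. The same holds at the first station, so the chain is balanced.

The mass on labels other than $1$ is at most a constant $\beta$. The total mass is $O(k+t^{-1/2})$, which is less than $\beta/t$. By (9), $\mathcal R_\gamma(h)\ge c\,tL/\log L$. This completes the proof of Theorem 3.2. ∎

## E. Proofs of the linear bounds (Theorem 4.1 and Theorem 5.1)

Let $\tau\le1$, and let the surrogate be either $\ell_{\rm sm}$ or $\ell_{\rm dec}$. We may assume that $h$ has finite risk. Let $t>0$ be any upper bound on both $\mathcal R^*_\gamma(\mathcal H_{\rm all})$ and the surrogate estimation error of $h$. The proof of Lemma C.1 applies to both losses and does not need $t$ to be small.

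Let $\Psi$ apply the following function to each coordinate:
$$\psi(r)=\begin{cases}r+2&r\le0,\\2&0\le r\le2,\\r&r\ge2.\end{cases}$$
This function is non-decreasing and $1$-Lipschitz. It satisfies $r\le\psi(r)\le r+2$ for all $r$, and $\psi(r)\ge r+1$ for $r\le1$.

**Bad pairs.** Every score changes by at most $2$, so either penalty increases by at most $C$. If $y=g(x)$, the first term does not increase. Otherwise, by (5), the argument of $\Phi^\tau$ is $e^{v_y}+\sum_{j\ne y}e^{v_y-v_j}$. Since
$$\psi(v_y)\le\max\{v_y,2\}\qquad\text{and}\qquad\psi(v_y)-\psi(v_j)\le(v_y-v_j)_+,$$
this argument increases by at most $e^2+n$. The loss of a bad pair thus increases by at most $C$.

**Good pairs.** Let $v=\overline\Delta_h(x,y)$. Neither the first term nor either penalty increases. If $m=m(v)\le1$, then
$$U(v)-U(\Psi(v))\ge(1-1/e)\,e^{-m},\qquad1+U(v)\le(e+N)\,e^{-m}.$$
Since $(\Phi^\tau)'(u)\ge1/(1+u)$ for $\tau\le1$, the first term decreases by at least $(1-1/e)/(e+N)$.

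Lemma C.1 for $\ell_{\rm sm}$ and $E=\{m_h\le1\}$ now gives $\mathcal R_{0-1}(h)\le Ct$. Taking the infimum over admissible $t$ proves Theorem 4.1.

For Theorem 5.1, it remains to consider a good pair with $m_h>1$ and $\ell_\gamma=1$. For some $j\ne y$, the number $r_j=\inf_{x'\in B(x)}\Delta_h(x',y,j)$ is at most $0$, while $v_j>1$. Since $\psi$ is constant on $[0,1]$, the $j$th term of the decoupled penalty falls from $v_j-r_j$ to
$$\psi(v_j)-\psi(r_j)\le v_j-r_j-1.$$
Thus $\ell_{\rm dec}$ decreases by at least a constant on every good pair with $\ell_\gamma=1$. Lemma C.1 with $E=\{\ell_\gamma=1\}$ gives $\mathcal R_\gamma(h)\le Ct$, and taking the infimum over $t$ proves Theorem 5.1. ∎
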